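# SPINE: The Price of Contention for Migratable Ring-All-Reduce Jobs on Arbitrary Full-Duplex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ring-all-reduce training jobs in a shared cluster compete for links as well as GPUs. The GADGET scheduler handles this competition with a competitive ratio that decays with the ring size, and it may exceed server and link capacities. We show that most of the competition for links can be removed by choosing which job gets which GPU. We assume identical GPUs, one worker per GPU, symmetric link capacities, and free migration between time-slots. The topology and the capacities are otherwise arbitrary. There are three results.

i) With single-path routing, any set of placed jobs can be rearranged so that every job simultaneously gets 1/8 of the bandwidth it would have had alone. The constant 8 cannot be reduced below 4.

ii) With multipath routing on $n$ nodes, measured against each job's minimum cut, the corresponding loss is $O(\log n\log\log n)$. On some networks it is $\Omega(\log n)$.

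iii) These bounds give deterministic polynomial-time online schedulers for concave utilities that exceed no capacity. With single-path routing, the competitive ratio is 1/17 if jobs slow down at most in proportion to lost bandwidth. It is $1/(6\sigma+1)$ if jobs need fixed bandwidths and the network has $\sigma$ distinct link speeds.

## I. Introduction

In distributed deep learning with ring-all-reduce (RAR), the workers of a job pass gradients around a cycle, and the slowest hop sets the pace of the job. When many jobs share a cluster, their cycles overlap on physical links. A scheduler must therefore decide how many GPUs each job receives, which ones, and how each ring is routed.

Yu, Tian, Ji, Wu, Rajan and Liu [1] formulated this task as online utility maximization. Their algorithm, GADGET, solves a virtual network embedding problem in every time-slot. Its stated competitive ratio is $1/(3\Gamma+1)$, where $\Gamma$ is the largest candidate ring size. Its randomized rounding may overload servers and links by factors that grow with the instance. This leaves a basic question: *How much must RAR jobs lose by sharing a network, and can an efficient scheduler keep the loss that small?* A small loss would allow GPUs to be allocated as if jobs did not interfere, with the network handled afterwards.

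There are three difficulties. *First*, general virtual network embedding is inapproximable [3], so a positive answer must use the structure of RAR. *Second*, link speeds differ, and rings of very different rates may have to cross the same link. *Third*, with multipath routing, the bandwidth between two servers may come from many thin paths that other jobs also rely on.

The structure we use is that the workers of a ring are interchangeable and have no prescribed locations. The resulting algorithm is SPINE (**s**cheduling by **p**lacing **i**ntervals on a **n**etwork-**e**mbedded tree). All positive results assume identical GPUs, one worker per GPU, symmetric links, and free migration between slots.

- We define the *price of contention*: the factor by which jobs must be throttled, relative to running alone, after their GPUs have been reassigned. With single-path routing it is at most 8 on every network (Theorem 9). Some trees force it arbitrarily close to 4 or higher (Theorem 11).

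- With multipath routing we compare each job with its minimum cut, which limits every all-reduce protocol. The price is $O(\log n\log\log n)$ on every $n$-node network (Theorem 9) and $\Omega(\log n)$ on some (Theorem 12). The main step is a theorem about graphs. Every graph has a tree that preserves all pairwise connectivities and embeds in the graph with congestion $O(\log n\log\log n)$ (Theorem 8).

- We obtain the deterministic online guarantees below for concave utilities (Theorem 10). A *rigid* job needs a fixed bandwidth, as in [1]. An *elastic* job slows down at most in proportion to lost bandwidth, as the iteration-time formula in [1] implies.

| Algorithm | Jobs and routing | Capacities | Competitive ratio |
|---|---|---|---|
| GADGET [1] | rigid, single-path | servers and links may be exceeded | $1/(3\Gamma+1)$ |
| SPINE | elastic, single-path | respected | $1/17$ |
| SPINE | rigid, single-path, $\sigma$ link speeds | respected | $1/(6\sigma+1)$ |
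| SPINE | rigid, single-path | links 8 times faster than the optimum's | $1/3$ |
| SPINE | elastic, multipath | respected | $\Omega(1/(\log n\log\log n))$ |

Section II discusses earlier work. Sections III and IV give the background and the model. Section V develops the algorithm, Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

GADGET builds on the randomized rounding of Rost and Schmid [4]. It allows several resource types per server. We treat GPUs only, as do the experiments in [1], and Section VI shows that the price of contention is unbounded without some such restriction. Yu, Ji, Rajan and Liu [2] study makespan under contention when jobs cannot migrate. The best all-reduce rate of one job on fixed GPUs is studied in [5], [6].

The closest structural result is MonkeyTree, by Zabreyko, Wang and Ghobadi [7]. They observe that filling the racks of a Clos network from left to right leaves at most two fragmented jobs per rack. Lemma 5 applies this idea within each class of jobs of similar rate. Arbitrary topologies, unequal link speeds and the multipath benchmark require the rest of our argument.

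Approximating a network by a tree is a classical subject. A Gomory–Hu tree [8] preserves pairwise connectivities, but it need not be routable in the network with low congestion. The tree flow sparsifier of Harrelson, Hildrum and Rao [9], combined with Lemma 5, would give a multipath price of $O(\log^2 n\log\log n)$; see [10] for a recent account of such sparsifiers. Räcke's $O(\log n)$ bound [11] uses a distribution over trees, whereas our placement must commit to one tree. Better single-tree bounds are known for cuts [12], [13], but the general passage from cuts to concurrent flows costs another logarithm [14]. The strong thin tree theorem [15], together with [14], routes with congestion $O(\log n)$ a spanning tree whose edges all have the weight of the *global* minimum cut. We need to preserve the connectivity of every pair.

We also use several known techniques, which are credited where they appear.

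## III. Ring-All-Reduce on a Network: A Primer

**1) The Network:** The cluster is a connected simple graph $G=(V,E)$ with $n\ge2$ nodes. Link $e$ has rational capacity $c_e>0$ in each direction. A set $\mathcal U$ of identical GPUs, listed in the input, is distributed over the nodes. Switches hold no GPUs, and communication within a node is free.

For $X\subseteq V$, let $\delta X$ be the set of links with exactly one end in $X$. We say that $X$ *splits* a set of nodes or GPUs if the set has members both inside and outside $X$.

**2) Rings and Reservations:** A *ring of rate $b$* on $S\subseteq\mathcal U$ is a cyclic order of $S$ in which each GPU sends $b$ units of flow to its successor. Each hop follows one path under *single-path* routing, and may be any flow under *multipath* routing. Rings are *feasible* if their total traffic respects every link capacity in each direction.

A *reservation of rate $b$* for $S$ is a vector $y\in\mathbb R_+^E$ with $y(\delta X)\ge b$ for every $X$ that splits $S$. Reservations are feasible if their sum is at most $c$. A ring crosses each splitting cut in both directions, so averaging the two directions turns feasible rings into feasible reservations of the same rates.

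Reservations also cover other protocols. An exact all-reduce of $M$ units must move $M$ units each way across every splitting cut. Across a cut with reserved bandwidth $b$ this takes time at least $M/b$. A ring of rate $b$ needs transmission time less than $2M/b$.

**3) Solo Rates:** Let $\beta(u,v)$ be the largest bottleneck capacity of a $u$–$v$ path, and let $\lambda(u,v)$ be the minimum $u$–$v$ cut capacity. Both are infinite if $u=v$. Write $\kappa=\beta$ for single-path routing and $\kappa=\lambda$ for multipath routing. The *solo rate* $\kappa(S)$ is the minimum of $\kappa$ over pairs of nodes hosting $S$.

No single-path ring on $S$ has rate above $\beta(S)$, and no feasible reservation has rate above $\lambda(S)$. A job alone attains the first bound by walking around a maximum spanning tree, and the second by reserving all of $c$.

## IV. System Model and Problem Formulation

**1) Resource Constraints:** Time is divided into slots $t=1,\dots,T$. Job $i$ is revealed when it arrives and may use up to $N_i$ workers per slot. The scheduler need not know $T$. In each slot it chooses a *placement*, meaning disjoint sets $S_i\subseteq\mathcal U$, together with feasible rings on these sets. As in [1], the placement may change between slots at no cost.

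**2) Training Speed:** With $w$ workers and rate $b\in(0,\infty]$, job $i$ makes finite progress $s_i(w,b)\ge0$ in a slot. We assume that $s_i(w,b)$ is nondecreasing in $b$ and that $s_i(w,b)/w$ is nonincreasing in $w$. We consider two kinds of job.

- A job is *elastic* if $s_i(w,b/\alpha)\ge s_i(w,b)/\alpha$ for all $\alpha\ge1$. The iteration time in [1, Eq. (1)] has the form $\tau=\frac{w-1}{w}(A_1/b+A_2)+A_3$ with positive constants, so the throughput $w/\tau$ is elastic.
- A job is *rigid* if $s_i(w,b)=\zeta_iw$ for $b\ge b_i$, and $s_i(w,b)=0$ otherwise. This is the fixed-bandwidth model optimized in [1].

**3) Objective Function and Problem Statement:** We maximize $\sum_i\mu_i(z_i)$, where $z_i$ is the total progress of job $i$. Each $\mu_i$ is concave and nondecreasing with $\mu_i(0)=0$, and $\mu_i$ and $s_i$ can be evaluated in polynomial time. A cap on total progress, such as the worker-time budget of a rigid job in [1], is expressed by truncating $\mu_i$ and discarding work beyond the cap.

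Let OPT be the offline optimum. In the multipath case, OPT may use reservations in place of rings of the same rates.

**Definition 1 (Price of Contention).** A *re-placement* of $(S_i)$ is a placement $(S_i')$ with $|S_i'|=|S_i|$ for all $i$. The *price of contention* of a cluster is the least $\alpha$ such that every placement $(S_i)$ has a re-placement with feasible rings of rates $\kappa(S_i)/\alpha$.

The original placement need not be routable at these rates. Each job is compared with what it would get if all other jobs were silent.

## V. Solution Approach

### A. Basic Idea

In each slot, SPINE first auctions the GPUs as though every job had a private network that is $\alpha$ times slower (Section V-B). It then reassigns the chosen GPUs along a fixed tree embedded in the network, so that all the promised rates can be delivered together (Section V-C). For single-path routing, a maximum spanning tree suffices. For multipath routing, constructing the tree is the main task (Section V-D).

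### B. An Online Auction That Ignores Contention

Fix $\alpha\ge1$, and let $z_i$ be the progress of job $i$ before the current slot. Its *planned gain* from a set $S$ with $1\le|S|\le N_i$ is
$$\Delta_i(S)=\mu_i\big(z_i+s_i(|S|,\kappa(S)/\alpha)\big)-\mu_i(z_i),$$
and $\Delta_i(\emptyset)=0$. We combine the slot-by-slot greedy approach of [1] with the price-based algorithm of Dobzinski, Nisan and Schapira [16].

> **Algorithm 1: SPINE, one time-slot.**
> 1. Set the price $p(g)$ of every GPU $g$ to zero.
> 2. For each arrived job $i$ in turn, choose a possibly empty set $S$ with $|S|\le N_i$ that maximizes $\Delta_i(S)-p(S)$. Give $S$ to job $i$, taking its GPUs from any previous holders. Set the price of each of these GPUs to $\Delta_i(S)/|S|$.
> 3. Let $S_i$ be the set that job $i$ finally holds. Re-place the jobs and run their rings at rates $\kappa(S_i)/\alpha$.

**Lemma 2.** *Steps 1 and 2 take polynomial time. For every placement $(O_i)$ of the arrived jobs, $\sum_i\Delta_i(O_i)\le2\sum_i\Delta_i(S_i)$.*

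*Proof.* If $\emptyset\ne S'\subseteq S$, then $\kappa(S')\ge\kappa(S)$. The assumptions on $s_i$ and the concavity of $\mu_i$ give
$$\Delta_i(S')\ge\frac{|S'|}{|S|}\,\Delta_i(S).\tag{1}$$
Prices therefore never fall: dropping a GPU priced above $\Delta_i(S)/|S|$ would increase $\Delta_i(S)-p(S)$.

Let $u_i$ be the maximum attained by job $i$ in Step 2. It equals the increase in the total price during that turn. With $p$ now denoting the final prices, we get $\sum_iu_i=p(\mathcal U)$ and $\Delta_i(O_i)\le u_i+p(O_i)$. Hence $\sum_i\Delta_i(O_i)\le2p(\mathcal U)$. By (1), $p(\mathcal U)=\sum_ip(S_i)\le\sum_i\Delta_i(S_i)$.

For each $\theta$, the relation $\kappa(u,v)\ge\theta$ is an equivalence relation. Over all $\theta$, its classes form a laminar family of at most $2n-1$ sets. An optimal $S$ lies in one class for $\theta=\kappa(S)$, and the $|S|$ cheapest GPUs of that class are at least as good. It suffices to try every class and every size. ∎

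**Theorem 3.** *Suppose that all jobs are elastic, or that $\alpha=1$. Suppose also that in every slot the jobs actually run make their planned progress and account for at least a $1/\rho$ fraction of $\sum_i\Delta_i(S_i)$. Then the schedule is $\frac1{1+2\alpha\rho}$-competitive.*

*Proof.* Let $z_i[t]$ be the algorithm's cumulative progress after slot $t$, and let ALG be its utility. In slot $t$, let the optimum give job $i$ the set $O_{it}$ and progress $s^*_{it}$. For nonempty $O_{it}$ we have $s^*_{it}\le s_i(|O_{it}|,\kappa(O_{it}))\le\alpha\,s_i(|O_{it}|,\kappa(O_{it})/\alpha)$. By monotonicity and concavity,
$$\mu_i\Big(\sum_ts^*_{it}\Big)-\mu_i(z_i[T])\le\sum_t\Big(\mu_i(z_i[t-1]+s^*_{it})-\mu_i(z_i[t-1])\Big)\le\alpha\sum_t\Delta_{it}(O_{it}),$$
where $\Delta_{it}$ is the planned gain in slot $t$. Sum over $i$ and apply Lemma 2. The realized gains add up to ALG, so $\mathrm{OPT}-\mathrm{ALG}\le2\alpha\rho\,\mathrm{ALG}$. ∎

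### C. Placing the Rings on a Tree

**Definition 4 (Backbone).** A *backbone* is a tree $H$ on $V$ with edge weights $h$, together with a $u$–$v$ flow $f_{uv}$ of value $h_{uv}$ in $G$ for each tree edge $uv$, such that $\sum_{uv}|f_{uv}(e)|\le c_e$ for every link $e$. It has *quality* $q$ if every two nodes $u,v$ are joined in $H$ by edges of weight at least $\kappa(u,v)/q$.

Traffic that respects $h$ in each direction of $H$ can be routed in $G$, using scaled copies of the flows $f_{uv}$ and their reversals. For single-path routing, a maximum spanning tree of $G$ is a backbone of quality 1 in which every flow is a single link.

**Lemma 5 (Interval Placement).** *Given a backbone of quality $q$ and a placement $(S_i)$, one can find in polynomial time a re-placement with feasible rings of rates $\kappa(S_i)/(8q)$. Every hop follows a path of $H$.*

*Proof.* Leave in place every job contained in one node. Give each other job the class $j=\lfloor\log_2(\kappa(S_i)/q)\rfloor$. Its GPUs lie in one component of the forest formed by the edges of $H$ of weight at least $2^j$. Put jobs with the same class and the same component in one *group*.

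Root $H$ and fix a depth-first preorder of its nodes. For each group, list the GPUs held by its jobs in this order. Cut the list into consecutive blocks of sizes $|S_i|$, and give one block to each job. Each ring visits its block in list order and returns to the start. It stays within the group's component.

Fix an edge of $H$. The listed GPUs below it form an interval of the list. A ring uses the edge only if its block has members both inside and outside this interval, and it then uses the edge once in each direction. Such a block straddles an end of the interval. So at most two rings of the group use the edge.

Run each class-$j$ ring at rate $2^j/4$, which exceeds $\kappa(S_i)/(8q)$. An edge of weight $h$ is used by at most one group of each class, and only by classes with $2^j\le h$. Its load in each direction is at most $\sum_{j:\,2^j\le h}2\cdot2^j/4\le h$. ∎

### D. Building a Backbone for Multipath Routing

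The construction has three steps. We first summarize all pairwise connectivities by weighted node sets that together fit through every cut. We then show that these sets can be spanned cheaply under any link lengths. Finally, local search turns low cost into low congestion.

The first step modifies the Gomory–Hu recursion [8]. At each cut, one side is contracted as usual, but the other is *deleted*.

**Lemma 6 (Pools).** *In polynomial time one can find at most $n-1$ sets $K\subseteq V$, called pools, with weights $\omega(K)>0$, such that:*

*(a) every two distinct nodes $u,v$ lie in a common pool with $\omega(K)\ge\lambda(u,v)/16$;*

*(b) for every $X\subseteq V$, the pools split by $X$ have total weight at most $c(\delta X)$.*

*Proof.* A recursive call has a terminal set $A$, a set $Z_A\supseteq A$, and a graph $G_A$ obtained from $G[Z_A]$ by contracting disjoint sets of nonterminals. Initially $A=Z_A=V$.

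If $|A|\ge2$, find a minimum cut of $G_A$ among those that split $A$, and call its capacity $\theta(A)$. Regard its sides as subsets of $Z_A$. Let $Y$ be a side incident to at most half of the capacity of $\delta Z_A$ in $G$. Make two calls:

- terminals $A\cap Y$, with set $Y$ and the induced graph $G_A[Y]$;
- terminals $A\setminus Y$, with set $Z_A$ and the contracted graph $G_A/Y$.

Define the rank $r(A)=\lfloor\log_2\theta(A)\rfloor$, which is $-\infty$ if $\theta(A)=0$. A terminal set $A$ with $|A|\ge2$ is a *pool* if its rank exceeds the ranks of all its proper ancestors. Its weight is $\omega(A)=2^{r(A)}/4$. In particular, $V$ is a pool.

*Proof of (a).* Let $\theta^+(A)$ be the largest $\theta$-value of a proper ancestor of $A$, with $\theta^+(V)=0$. We claim that $c(\delta Z_A)\le2\theta^+(A)$. This holds at the root. It passes to both children because
$$c(\delta Y)\le\theta(A)+\tfrac12c(\delta Z_A)\le2\max\{\theta(A),\theta^+(A)\}.$$
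Suppose $u$ and $v$ are separated at $A$. The right side is then at least $\lambda(u,v)$. Among $A$ and its ancestors, take the one of maximum rank that is closest to the root. It is a pool $K$ containing $u$ and $v$, and $2^{r(K)}\ge\lambda(u,v)/4$.

*Proof of (b).* Write $\mathrm{cap}_A$ for cut capacity in $G_A$. Let $K_1,\dots,K_m\subseteq A$ be disjoint pools, with $m\ge1$. We show by induction from the leaves that every cut $X$ of $G_A$ splitting all of them satisfies
$$2\,\mathrm{cap}_A(X)\ge\sum_l\theta(K_l)+\max_l\theta(K_l).\tag{2}$$
If some $K_l=A$, then $m=1$ and (2) follows from the definition of $\theta(A)$. Otherwise each $K_l$ lies inside or outside $Y$, and $\theta(K_l)>\theta(A)$. There are three cases.

- *All lie inside $Y$.* Apply the induction hypothesis to $X\cap Y$ in $G_A[Y]$.
- *All lie outside $Y$.* Complementing $X$ if necessary, assume it contains a terminal of $Y$. Then $X\cap Y$ splits $A$, so $\mathrm{cap}_A(X\cap Y)\ge\mathrm{cap}_A(Y)$. Submodularity gives $\mathrm{cap}_A(X\cup Y)\le\mathrm{cap}_A(X)$. Apply the hypothesis to $X\cup Y$ in $G_A/Y$.
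- *Both kinds occur.* Let $a$ and $a'$ be the capacities of the cut links with both ends inside $Y$ and both ends outside $Y$, respectively. The cut $X\cap Y$ of $G_A[Y]$ has capacity $a$. The cuts $X\cup Y$ and $X\setminus Y$ of $G_A/Y$ have total capacity $2a'+\theta(A)$, so one of them has capacity at most $a'+\theta(A)/2$. Add the two induction hypotheses. The smaller of the two maxima pays for the extra $\theta(A)$, and $\mathrm{cap}_A(X)\ge a+a'$ gives (2).

Now fix $X\subseteq V$. The inclusion-minimal pools $K_l$ split by $X$ are disjoint, so (2) gives $\sum_l\theta(K_l)\le2c(\delta X)$. Every split pool contains some $K_l$. The pools containing $K_l$ have distinct ranks, none above $r(K_l)$, so their total weight is at most $\theta(K_l)/2$. This proves (b). ∎

For a partition $P$ of $V$, let $c(P)$ be the capacity of the links between different parts, and put
$$\Phi(P)=\sum_K\omega(K)\,\big(\text{number of parts meeting }K\ -1\big).$$
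Summing Lemma 6(b) over the parts gives
$$\Phi(P)\le2c(P).\tag{3}$$

Let $\varphi_K=\omega(K)/20$. A *$K$-pipe* is a flow of value $\varphi_K$ between two nodes of $K$ that by itself respects all capacities. By Lemma 6(b), every two nodes of $K$ can be joined by a $K$-pipe. A *design* consists of a spanning tree on each pool $K$, with a $K$-pipe for each of its edges. A design has fewer than $n^2$ pipes.

Given link lengths $\ell$, a pipe $f$ costs $\sum_e\ell_e|f(e)|$, and a design costs the sum over its pipes. A cheapest design can be found with minimum-cost flows and minimum spanning trees. Set
$$\Lambda=\ln\log_2(2n),\qquad Q=2\Lambda\ln(2n).$$

**Lemma 7 (Cheap Designs).** *For all positive lengths $\ell$, some design costs at most $QL$, where $L=\sum_ec_e\ell_e$.*

We use Seymour's region growing [17]. Because pipes must respect capacities, their costs are not shortest-path distances. We therefore grow each region along a dual solution of a minimum-cost flow problem, and pay for the dual's capacity terms using (3).

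*Proof.* For $u,v\in K$, let $d_K(u,v)$ be the least cost of a $K$-pipe between them, divided by $\varphi_K$. For $X\subseteq V$, let $D(X)$ be the maximum of $d_K(u,v)$ over all pools $K$ and all $u,v\in K\cap X$. With $v_0=L/n$, define
$$\mathrm{vol}(X)=v_0|X|+\sum_{e\subseteq X}c_e\ell_e,\qquad F(X)=\mathrm{vol}(X)\ln\frac{\mathrm{vol}(X)}{v_0}.$$

*Step 1: a separating function.* Let $|X|\ge2$, and let $K,u,v$ attain $D=D(X)>0$. Put $\varphi_X=\varphi_K$. Write $|\nabla_e\pi|$ for the absolute difference of a function $\pi$ across link $e$. Linear programming duality gives
$$\varphi_XD=\max_{\pi:V\to\mathbb R}\Big\{\varphi_X\big(\pi(v)-\pi(u)\big)-\sum_ec_e\big(|\nabla_e\pi|-\ell_e\big)^+\Big\}.$$
For an optimal $\pi$, we have $\pi(v)-\pi(u)\ge D$, and the sum is at most $\varphi_X(\pi(v)-\pi(u))$. Shift and rescale so that $\pi(u)=0$ and $\pi(v)=1$, and truncate $\pi$ to $[0,1]$. We obtain numbers $x_e\ge0$ with
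$$|\nabla_e\pi|\le\ell_e/D+x_e,\qquad\sum_ec_ex_e\le\varphi_X.\tag{4}$$

*Step 2: one split.* Distribute the mass $W=\mathrm{vol}(X)$ over $[0,1]$ as follows. Each node of $X$ puts mass $v_0$ at its $\pi$-value. Each link inside $X$ spreads mass $c_e\ell_e$ uniformly between the values of its ends, or puts it at one point if these are equal. Replacing $\pi$ by $1-\pi$ and swapping $u,v$ if necessary, assume that $[0,\frac12)$ has mass at most $W/2$.

Let $\nu(t)$ be the mass of $[0,t]$. Then $v_0\le\nu(t)\le W/2$ for $0<t<\frac12$. If $t$ is not the value of a node, let $E_t$ be the set of links inside $X$ whose ends have values on opposite sides of $t$. Put $\xi(t)=\sum_{e\in E_t}c_ex_e/|\nabla_e\pi|$. Since $\nu'(t)=\sum_{e\in E_t}c_e\ell_e/|\nabla_e\pi|$, (4) gives
$$c(E_t)\le\nu'(t)/D+\xi(t),\qquad\int_0^1\xi(t)\,dt\le\varphi_X.$$
The function $-\ln\ln(W/\nu(t))$ is nondecreasing on $(0,\frac12)$, and $W/v_0\le2n$. Therefore
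$$\int_0^{1/2}\frac{\nu'(t)}{\nu(t)\ln(W/\nu(t))}\,dt\le\ln\ln(2n)-\ln\ln2=\Lambda.$$
By Markov's inequality, each of the conditions $\xi\le5\varphi_X$ and $\nu'\le5\Lambda\nu\ln(W/\nu)$ fails on a set of measure at most $1/5$. So both hold at some $t\in(0,\frac12)$.

Split $X$ at this $t$ into $X_1\ni u$ and $X_2\ni v$, and let $c_X=c(E_t)$. We have $\mathrm{vol}(X_1)\le\nu(t)$ and $\mathrm{vol}(X_2)\le W-\nu(t)$. Hence $F(X)-F(X_1)-F(X_2)\ge\nu(t)\ln(W/\nu(t))$, and
$$D(X)\,(c_X-5\varphi_X)\le5\Lambda\big(F(X)-F(X_1)-F(X_2)\big).$$

*Step 3: all splits.* Starting from $V$, split recursively until only singletons remain. Since $F$ vanishes on singletons and $F(V)=2L\ln(2n)$, summing over the splits gives
$$\sum_XD(X)\,(c_X-5\varphi_X)\le5QL.\tag{5}$$

The function $D$ is monotone under inclusion. So for each $R>0$, performing exactly the splits with $D(X)>R$ produces a partition $P_R$ whose parts all have $D\le R$. We have $c(P_R)=\sum_{D(X)>R}c_X$.

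Each split separates two nodes of its pool, and so raises $\Phi$ by at least $20\varphi_X$. Thus $\sum_{D(X)>R}5\varphi_X\le\Phi(P_R)/4$. Together with (3), this gives
$$\sum_{D(X)>R}(c_X-5\varphi_X)\ge\tfrac12\Phi(P_R)-\tfrac14\Phi(P_R)=\tfrac14\Phi(P_R).$$
Integrating over $R$ and using (5), we get $\int_0^\infty\Phi(P_R)\,dR\le20QL$.

Finally, let $m_K(R)$ be the number of components of the graph on $K$ that joins pairs with $d_K\le R$. It is at most the number of parts of $P_R$ meeting $K$. By Kruskal's algorithm, a cheapest design costs
$$\sum_K\varphi_K\int_0^\infty\big(m_K(R)-1\big)\,dR\le\frac1{20}\int_0^\infty\Phi(P_R)\,dR\le QL.\qquad∎$$

**Theorem 8 (Multipath Backbone).** *For multipath routing, every connected undirected capacitated graph on $n$ nodes has a backbone of quality $O(\log n\log\log n)$. It can be found in deterministic polynomial time.*

*Proof.* We run local search on the exponential potential familiar from congestion minimization [18]. For a design, let $y_e=\sum_f|f(e)|/c_e$, where the sum is over its pipes, and let $\Psi=\sum_e\exp(y_e)$.

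Take lengths $\ell_e=\exp(y_e)/c_e$, so that $L=\Psi$. By Lemma 7, a cheapest design costs at most $Q\Psi$. By convexity of $x\ln x$, the current design costs
$$\sum_ey_e\exp(y_e)\ge\Psi\ln(\Psi/|E|).$$

Brualdi's exchange theorem [19] states that any two bases $B,B'$ of a matroid admit a bijection $f\mapsto f'$ such that every $B-f+f'$ is a base. Apply it to the two spanning trees of each pool. This pairs the current pipes with those of the cheapest design so that each single replacement again gives a design.

For $a,a'\in[0,1]$,
$$\exp(a'-a)-1\le(\exp(a')-1)+(\exp(-a)-1)\le2a'-a/2.$$
Each pipe respects capacities, so we may take $a=|f(e)|/c_e$ and $a'=|f'(e)|/c_e$. Replacing $f$ by $f'$ therefore changes $\Psi$ by at most $2\,\mathrm{cost}(f')-\mathrm{cost}(f)/2$. Over all pairs, these changes sum to at most
$$2Q\Psi-\tfrac12\Psi\ln(\Psi/|E|).$$
If $\ln(\Psi/|E|)>4Q+2$, some replacement lowers $\Psi$ by at least $\Psi/n^2$.

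Start from any design, for which $\ln(\Psi/|E|)\le n^2$. After at most $n^4$ such replacements, every link has
$$y_e\le\ln\Psi\le Q':=4Q+2+\ln|E|.$$
Computing the exponentials to polynomially many bits affects only the constants.

Divide all pipes by $Q'$, so that they fit in $G$ together. By Lemma 6(a), any two nodes $u,v$ are joined by a chain of pipes, each of value at least $\lambda(u,v)/(320Q')$. A maximum spanning tree of the multigraph of pipes preserves these bottleneck values. It is a backbone of quality $320Q'$. ∎

### E. The Overall Guarantees

Applying Lemma 5 to a maximum spanning tree, and to the backbone of Theorem 8, gives the main structural result.

**Theorem 9 (Price of Contention).** *For every cluster as in Section III, the price of contention is at most 8 with single-path routing and $O(\log n\log\log n)$ with multipath routing. The re-placement and its rings can be computed in deterministic polynomial time.*

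Theorem 9 does not depend on the objective. Any schedule for elastic jobs that was computed without regard to contention can be executed slot by slot, with every job's progress reduced by at most these factors.

**Theorem 10 (Competitive Ratios of SPINE).** *In the model of Section IV, deterministic polynomial-time online algorithms achieve the following ratios.*

*(a) Elastic jobs, single-path routing: $1/17$.*

*(b) Elastic jobs, multipath routing: $\Omega(1/(\log n\log\log n))$.*

*(c) Rigid jobs, single-path routing, and $\sigma$ distinct link capacities: $1/(6\sigma+1)$.*

*(d) Rigid jobs, single-path routing, and links 8 times faster than those of the optimum: $1/3$.*

*No GPU is ever shared, and in (a)–(c) the original link capacities are respected.*

*Proof.* For (a) and (b), apply Theorem 3 with $\rho=1$ and with $\alpha$ from Theorem 9. For (d), take $\alpha=\rho=1$, since on the faster links Lemma 5 delivers the full original rates $\beta(S_i)$.

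For (c), take $\alpha=1$. Jobs contained in one node always run. For every other job, $\beta(S_i)$ is one of the $\sigma$ capacities. Form groups and blocks on a maximum spanning tree as in Lemma 5, using the exact value $\beta(S_i)$ as the threshold in place of $2^j$.

Within a group, draw the blocks on a line in list order, and join two blocks if their rings share a tree edge. Two joined blocks straddle the two ends of the interval below that edge. These intervals are laminar, so no two joins cross. The conflict graph is therefore outerplanar, and it can be 3-colored in polynomial time.

Jobs with the same threshold and color use disjoint links, so they can all run at rates $\beta(S_i)$. Run the one of these $3\sigma$ families with the largest planned gain. Theorem 3 applies with $\rho=3\sigma$. ∎

## VI. Lower Bounds

In both constructions all GPUs are occupied, and faster jobs are much larger than slower ones. This limits what a re-placement can achieve.

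**1) Single-Path Routing:** We reduce to the recurrence behind the lower bound for online bidding [20].

**Theorem 11.** *For every $\alpha<4$, some tree network has price of contention greater than $\alpha$.*

*Proof.* Attach $k+1$ legs to a root. Each leg is a path $v_k,\dots,v_1$ leading away from the root. The link just above $v_i$ has capacity $i$, and $v_i$ holds $(k+2)^i$ GPUs. Job $i$ holds all GPUs on all copies of $v_i$, so its solo rate is $i$.

Suppose a re-placement supports the rates $i/\alpha$. Some leg contains no job entirely. In this leg, let $J_i$ be the set of jobs present on $v_1,\dots,v_i$. Jobs $1,\dots,i-1$ together have fewer than $(k+2)^i$ workers, so $\max J_i\ge i$. Every job in $J_i$ crosses the link above $v_i$, so $\sum_{j\in J_i}j\le\alpha i$.

Let $x_0=0$, and let $x_{t+1}=\max J_{x_t+1}$ as long as $x_t<k$. This sequence is strictly increasing, and its partial sums $m_t$ satisfy $m_{t+1}\le\alpha(x_t+1)$. In particular, its length tends to infinity with $k$.

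For $t\ge2$, put $r_t=m_t/m_{t-1}>1$. Since $x_t\ge t$ and $1-1/r\le r/4$,
$$r_{t+1}\le\alpha\Big(1+\frac1t\Big)\Big(1-\frac1{r_t}\Big)\le\min\Big\{2\alpha,\ \frac\alpha4\Big(1+\frac1t\Big)r_t\Big\}.$$
Because $\alpha<4$, this forces $r_t<1$ after a number of steps that depends only on $\alpha$. For large $k$ this is a contradiction. ∎

**2) Multipath Routing:** We use the diamond graphs known from online Steiner tree lower bounds [21].

**Theorem 12.** *For infinitely many $n$, some $n$-node series-parallel network with unit capacities has multipath price of contention $\Omega(\log n)$. This holds even if the re-placed jobs may use arbitrary reservations.*

*Proof.* Let $G_0$ be one edge. Obtain $G_i$ from $G_{i-1}$ by replacing every edge with two parallel paths of length two. Let $V_i$ be the set of $4^i/2$ nodes added in this step. The network is $G_k$, which has $4^k$ unit links and $n\le4^k$ nodes.

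In $G_k$, each edge of $G_i$ has become a subgraph whose ends are at distance $2^{k-i}$ and have connectivity $2^{k-i}$. Put $16^{k-i}$ GPUs on each node of $V_i$, and give all of them to job $i$, for $1\le i\le k$. Alone, job $i$ could run a ring of rate $b_i=2^{k-i}$ around a spanning tree of $G_i$.

Suppose a re-placement has feasible reservations $y_j$ of rates $b_j/\alpha$. Put $Y_j=\sum_ey_j(e)$, so that $\sum_jY_j\le4^k$. Let $n_{ji}$ be the number of nodes of $V_i$ that host job $j$. Job sizes decrease by a factor of 4 with the index, so the jobs $j>i$ fill less than a third of the GPUs on $V_i$. Hence
$$\sum_{j\le i}(n_{ji}-1)\ge4^i/3-i\ge4^i/12.$$

Fix $i<k$ and suppose $n_{ji}\ge2$. Around each node of $V_i$ hosting job $j$, take the balls of radii $0,\dots,2^{k-i-1}-1$. Each ball splits the job. Their boundaries are pairwise disjoint, because nodes of $V_i$ are at distance at least $2^{k-i}$ from each other. Therefore
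$$Y_j\ge\frac{b_j}{\alpha}\,2^{k-i-1}(n_{ji}-1),$$
and this also holds when $n_{ji}\le1$. Multiplying by $2^{j-i}$ and summing over $j\le i$ gives
$$\sum_{j\le i}2^{j-i}Y_j\ge\frac{4^k}{24\alpha}.$$
Now sum over $i=1,\dots,k-1$. Each $Y_j$ receives a coefficient below 2, so $2\cdot4^k\ge(k-1)4^k/(24\alpha)$. Thus $\alpha\ge(k-1)/48$. ∎

By Lemma 5, the same networks have no backbone of quality $o(\log n)$. So Theorem 8 is also optimal up to a factor of $O(\log\log n)$.

**3) Several Resource Types:** Theorem 9 does not extend to arbitrary vector demands. For $1\le i\le k$, put a server with capacity vector $(i,k+1-i)$ on each side of a unit-capacity bridge, attached by a unit link. Let job $i$ have two workers, each demanding this vector. Its workers fit only on the two matching servers, one on each. Every job has solo rate 1, yet all $k$ rings must cross the bridge. The loss is at least $k$.

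## VII. Conclusion

For RAR jobs that can migrate among identical GPUs, sharing an arbitrary symmetric network costs at most a constant factor with single-path routing. With multipath routing, the worst-case cost is logarithmic up to a $\log\log n$ factor. GPU allocation can therefore be separated from routing, which gives online schedulers that respect all capacities and whose ratios do not depend on ring size.

Several gaps remain. The worst-case single-path price lies between 4 and 8, and the two multipath bounds differ by a $\log\log n$ factor. For rigid jobs without faster links, our ratio is constant only when the number of link speeds is bounded. The analysis also does not charge for migration.
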